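# The complexity of Bayes map iterated filtering in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the cost of maximizing a well-conditioned, strongly log-concave likelihood of $d$ parameters, to within $\varepsilon$ log units, by Bayes map iterated filtering with $J$ particles. For $J$ between a multiple of $(d/\varepsilon)^2$ and $e^d$, the number of iterations needed is of exact order $d^2/(\varepsilon\log J)$. Among budgets below $e^d$, the least number of likelihood evaluations is $d^3/\varepsilon^2$ up to logarithmic factors. The upper bounds use an explicit cooling schedule and allow simulated likelihoods. The lower bounds hold for every schedule, adaptive or not. Both rest on supermartingale inequalities for the particle system itself.

*Keywords:* Iterated filtering, Bayes map, Sequential Monte Carlo, Curse of dimensionality, Cooling schedule

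## 1. Introduction

A mechanistic model is often easy to simulate even when its likelihood cannot be written down. Iterated filtering (Ionides et al., 2006, 2011) computes the maximum likelihood estimator (MLE) of such a model by repeatedly perturbing, weighting and resampling a swarm of parameter values. Ionides et al. (2015) recast it as the iteration of a perturbed Bayes map, which connects it with data cloning (Lele et al., 2007). Nguyen (2016) studied the convergence of the exact map for strongly log-concave likelihoods through a supermartingale inequality.

In practice the map is run for $N$ iterations with $J$ particles, and the question is how large $N$ and $J$ must be. Chen et al. (2024) and Wheeler et al. (2025) bound the error by $C_N/\sqrt J+\epsilon_N$, where $\epsilon_N\to0$ and the growth of $C_N$ is unknown. General time-uniform bounds for particle filters (Del Moral and Gerber, 2026) have constants that depend on the model, hence on the dimension $d$ and on the perturbations. Particle filters can need exponentially many particles in the dimension (Bengtsson et al., 2008). The polynomial guarantees for sequential Monte Carlo samplers (Beskos et al., 2014; Le Fay et al., 2026) use moves that leave the target invariant, and the perturbations of iterated filtering do not. To our knowledge, no bound polynomial in $d$ is available for the particle version of Nguyen's map.

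We prove such a bound and show that it is sharp. When the condition number is bounded, accuracy $\varepsilon$ takes about $d/\varepsilon$ particles and $d^2/(\varepsilon\log J)$ iterations. On a Gaussian likelihood, the exact map gets there in order $d/\varepsilon$ iterations. A swarm of polynomial size therefore cannot keep up with the exact map, but it finds the MLE anyway, more slowly by a factor $d/\log J$. For this reason our proofs never compare the particles with the exact map.

The upper bound follows the leading edge of the swarm, an idea from the travelling wave theory of adapting populations (Tsimring et al., 1996; Yu et al., 2010). Progress rates of order $(\log J)/d$ are familiar for evolution strategies (Beyer, 2001), and rigorous dimension-dependent bounds for such methods appear in Jägersküpper (2007) and Morinaga et al. (2022). Those methods select by comparing function values. Selection by likelihood weights is different, because it weakens as the swarm contracts. Borghi and Pareschi (2023) treat a genetic algorithm with such weights in the infinite-population limit.

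Section 2 describes the algorithm and the assumptions. Section 3 proves the upper and lower bounds. Four lemmas are proved in the Supplement, which follows the references.

## 2. Problem definition

Let $(X,Y)$ be a latent variable model with parameter $\theta\in\mathbb R^d$, and let $y$ be the observed value of $Y$. The log-likelihood is
$$\ell(\theta)=\log\int f_{Y|X}(y|x;\theta)f_X(x;\theta)\,dx .$$
We suppose that $\ell$ attains its maximum at $\theta_\star$, and measure error by
$$h(\theta)\stackrel{\rm def}{=}\ell(\theta_\star)-\ell(\theta).$$
Let $K_\sigma(\theta,\cdot)$ be the normal distribution with mean $\theta$ and covariance $\sigma^2I_d$, with $K_0$ the identity kernel. The Bayes map of Nguyen (2016) sends a probability measure $\mu$ to
$$\frac{e^{\ell(\theta)}\,\mu K_\sigma(d\theta)}{\mu K_\sigma(e^\ell)}.\tag{1}$$
The case $\sigma=0$ is one step of data cloning.

**Assumption 1.** *The function $h$ is differentiable, and there are $0<\kappa\le L$ such that for all $\theta,u\in\mathbb R^d$,*
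$$h(\theta+u)\le h(\theta)+\nabla h(\theta)\cdot u+\tfrac L2\|u\|^2,\qquad \|\nabla h(\theta)\|^2\ge2\kappa h(\theta).$$

The second condition is the Polyak–Łojasiewicz inequality. Both hold under Nguyen's hypothesis that the spectrum of $\nabla^2\ell$ lies in $[-L,-\kappa]$, but they do not require concavity. Taking $u=-\nabla h(\theta)/L$ shows that
$$2\kappa h\le\|\nabla h\|^2\le2Lh.\tag{2}$$
We write $\chi=L/\kappa$ for the condition number.

**Assumption 2.** *At each $\theta$ we can simulate a likelihood estimate $Ue^{\ell(\theta)}$, where $U>0$, $EU=1$ and $\|U\|_{L^k}\le b$. The law of $U$ may depend measurably on $\theta$. The constants $k\in(2,\infty]$ and $b$ do not depend on $\theta$.*

Importance sampling, or a particle filter run at fixed $\theta$, gives an unbiased estimate without evaluating the density of $X$ (Del Moral, 2004). Exact evaluation is the case $U=1$.

The algorithm starts from a probability measure $\pi_0$ and uses $J\ge2$ particles. At iteration $n$, given the past $\mathcal F_{n-1}$, it draws independent pairs $(\Theta_{n,j},U_{n,j})$ for $1\le j\le J$. Here $\Theta_{n,j}\sim\pi_{n-1}K_{\sigma_n}$, and $U_{n,j}$ is the noise in the likelihood estimate at $\Theta_{n,j}$. It then sets
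$$\pi_n=\frac{\sum_jU_{n,j}\,e^{\ell(\Theta_{n,j})}\,\delta_{\Theta_{n,j}}}{\sum_jU_{n,j}\,e^{\ell(\Theta_{n,j})}}.\tag{3}$$
This is the IF2 algorithm of Ionides et al. (2015) with the data treated as a single block. Running it for $N$ iterations costs $JN$ likelihood estimates.

As a benchmark, apply the exact map (1) to $\ell(\theta)=-\|\theta\|^2/2$, starting from a point, with $\sigma_1$ very large and $\sigma_n=0$ afterwards. After $n$ steps the mean of $h$ is arbitrarily close to $d/(2n)$. So order $d/\varepsilon$ exact iterations give accuracy $\varepsilon$.

We often use Chebyshev's association inequality. If $u$ and $v>0$ are monotone functions of the same real variable, in the same direction, then for any probability measure $\mu$ for which the integrals are finite,
$$\mu(uv)/\mu(v)\ge\mu(u).\tag{4}$$
The inequality is reversed when the directions are opposite.

## 3. Main result

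We begin with the upper bound. Set $\rho=16\chi d$ and fix a tuning constant $\Lambda\in[9,16d]$, which will play the role of $\log J$. Given $a_0>0$, define target levels $a_n\downarrow0$ and scales $\sigma(a)$ by
$$\frac\rho{a_n}-\log a_n=\frac\rho{a_0}-\log a_0+\frac{n\Lambda}{80\chi\rho},\qquad \sigma(a)^2=\frac{\Lambda a^2}{8L\rho^2(a+\rho)}.\tag{5}$$
The schedule $\sigma(a_n)$ decays geometrically while $a_n$ is much larger than $\rho$, and eventually like $1/n$.

For a level $a>0$, put
$$\gamma_a=\frac a{a+\rho},\qquad f_a=\frac1{1+e^{\rho(h/a-1)}},\qquad w_a=\big(1+(e^\Lambda-1)f_a\big)^{\gamma_a}.$$
The function $f_a$ is a smoothed indicator of $\{h\le a\}$. The function $w_a\in[1,e^\Lambda]$ is a bounded substitute for the likelihood. The first lemma says that a perturbation followed by this weaker selection increases $f_a$ at every point.

**Lemma 3.** *Suppose Assumption 1 holds, and let $\delta_a=\Lambda\gamma_a/(80\chi)$. Then $e^{-h}/w_a$ is a nonincreasing function of $h$, and*
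$$K_{\sigma(a)}(w_af_a)\ge e^{\delta_a(1+h/a)}f_a\qquad\text{on }\mathbb R^d .$$

*Proof.* See Supplement S1. □

**Lemma 4.** *Let $(\xi_j,\xi_j')$, $1\le j\le J$, be i.i.d. pairs with $0\le\xi_j\le\xi_j'\le R$, $\xi_j'>0$ and $E\xi_1'\ge3/4$. For $\lambda\ge1$,*
$$E\exp\Big(-\lambda\frac{\sum_j\xi_j}{\sum_j\xi'_j}\Big)\le\exp\Big(-\lambda\frac{E\xi_1}{E\xi'_1}+\frac{3\lambda^2R^2}J\Big).$$

*Proof.* See Supplement S2. □

**Theorem 5.** *Suppose Assumptions 1 and 2 hold. Let $0<\varepsilon\le a_0$ and $0<\alpha<1$, and suppose $\pi_0(h\le a_0)\ge1/2$. Let $M$ be the first $n\ge1$ with $a_n\le\varepsilon$, so that*
$$M\le1+\frac{80\chi\rho}\Lambda\Big(\frac\rho\varepsilon+\log\frac{a_0}\varepsilon\Big).\tag{6}$$
*Run (3) with $\sigma_n=\sigma(a_n)$ for $n\le M$, followed by $T=\lceil\varepsilon^{-1}\log(1280\chi e^\Lambda/\alpha)\rceil$ iterations with $\sigma_n=0$. Put $B=b\,(4JM/\alpha)^{1/k}$. There is a universal constant $C_0$ such that, if*
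$$J\ge C_0\,\alpha^{-2}\chi^3B^2e^{4\Lambda}\Big(1+\frac\rho\varepsilon\Big)\log(M+1),\tag{7}$$
*then $\pi_{M+T}(h)\le5\varepsilon$ with probability at least $1-\alpha$.*

For fixed $k>2$ and $\Lambda=9$, condition (7) is met by a $J$ that is polynomial in $d,\chi,b,1/\varepsilon,1/\alpha$ and $\log(a_0/\varepsilon)$. If $\ell$ is concave, Jensen's inequality gives the same bound $5\varepsilon$ for $h$ at the mean of the swarm.

*Proof.* Abbreviate $f_{a_n},w_{a_n},\gamma_{a_n},\delta_{a_n}$ to $f_n,w_n,\gamma_n,\delta_n$, and define
$$x_n=\pi_n(f_n),\qquad \bar x=\frac{e^{-\Lambda}}{80\chi},\qquad \zeta_n=\frac{\gamma_n}{40\chi}.$$
Then $x_0\ge1/4>\bar x$, $\zeta_n\le1/40$ and $\delta_n\ge4\zeta_n$. We first show that $x_n$ stays above $\bar x/2$, so that a fraction of the swarm keeps pace with the levels $a_n$. We then show that the final $T$ iterations bring in the rest.

*Step 1: the drift of $x_n$.* By (5) and $\log(1/u)\ge1-u$,
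$$\frac\Lambda{80\chi\rho}\ge\Big(1-\frac{a_n}{a_{n-1}}\Big)\Big(\frac\rho{a_n}+1\Big),$$
that is, $\rho(1-a_n/a_{n-1})\le\delta_n$. Since $\delta_n\le\rho/80$, this gives $a_M\ge\varepsilon/2$, and so
$$1/\zeta_n\le80\chi(1+\rho/\varepsilon),\qquad n\le M.\tag{8}$$
The logarithm of the logistic function is 1-Lipschitz, so we also get $f_{n-1}\le e^{\delta_nh/a_n}f_n$. With $\nu=\pi_{n-1}K_{\sigma_n}$, Lemma 3 yields
$$\nu(w_nf_n)\ge e^{\delta_n}x_{n-1}\ge(1+4\zeta_n)x_{n-1}.$$
Also $w_n-1\le w_n\log w_n\le\gamma_ne^\Lambda w_nf_n$, and $\gamma_ne^\Lambda\bar x=\zeta_n/2$. Since $u\mapsto u/(1+\gamma_ne^\Lambda u)$ is increasing,
$$\frac{\nu(w_nf_n)}{\nu(w_n)}\ge\frac{\nu(w_nf_n)}{1+\gamma_ne^\Lambda\nu(w_nf_n)}\ge\frac{1+4\zeta_n}{1+\zeta_n}\,(x_{n-1}\wedge\bar x).\tag{9}$$

*Step 2: a supermartingale inequality.* Let $G_n$ be the event that no $U_{i,j}$ with $i\le n$ exceeds $B$. If $k=\infty$, this event has probability one. Otherwise $\mathbb P(G_M^c)\le JM(b/B)^k=\alpha/4$, and at every $\theta$,
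$$E(U-B)_+\le B(b/B)^k\le B/J\le\zeta_n/2$$
by (7) and (8).

Put $\xi'_j=(U_{n,j}\wedge B)\,w_n(\Theta_{n,j})$ and $\xi_j=\xi_j'f_n(\Theta_{n,j})$. Both $f_n$ and $e^{-h}/w_n$ are nonincreasing in $h$. Applying (4) to the particles weighted by $\xi_j'$ gives
$$x_n\ge\frac{\sum_j\xi_j}{\sum_j\xi_j'}\qquad\text{on }G_n.$$
Conditionally on $\mathcal F_{n-1}$, we have $3/4\le E\xi_1'\le\nu(w_n)$ and $E\xi_1\ge(1-\zeta_n/2)\nu(w_nf_n)$. Because $(1-\zeta/2)(1+4\zeta)\ge(1+\zeta)^2$ for $0\le\zeta\le1/2$, inequality (9) implies
$$E\xi_1/E\xi_1'\ge(1+\zeta_n)(x_{n-1}\wedge\bar x).$$

Take $R=Be^\Lambda$ and $\lambda=(2/\bar x)\log(4(M+1)/\alpha)$. By (7) and (8), $3\lambda R^2/J\le\zeta_n\bar x/2$ for $n\le M$. On $\{x_{n-1}\ge\bar x/2\}$, Lemma 4 therefore gives
$$E\big(e^{-\lambda x_n}1_{G_n}\,\big|\,\mathcal F_{n-1}\big)\le e^{-\lambda(x_{n-1}\wedge\bar x)}1_{G_{n-1}}\le e^{-\lambda x_{n-1}}1_{G_{n-1}}+e^{-\lambda\bar x}.$$
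Let $\tau$ be the first $n$ with $x_n<\bar x/2$. Summing up to $\tau\wedge M$, we obtain
$$e^{-\lambda\bar x/2}\,\mathbb P(\tau\le M,\ G_M)\le(M+1)e^{-\lambda\bar x}.$$
Hence $x_M\ge\bar x/2$ with probability at least $1-\alpha/2$.

Let $D=\{h\le3\varepsilon\}$. Outside $D$ we have $f_M\le e^{-2\rho}\le e^{-\Lambda-16\chi}\le\bar x/4$. So $x_M\ge\bar x/2$ implies $z\stackrel{\rm def}{=}\pi_M(D)\ge\bar x/4$.

*Step 3: the data cloning iterations.* Condition on $\mathcal F_M$ with $z\ge\bar x/4$. Write $\mu_i=\pi_{M+i}$ and $\langle u\rangle_i=J^{-1}\sum_jU_{M+i,j}\,u(\Theta_{M+i,j})$, and define
$$A_i=\prod_{m=1}^i\frac{\langle1_D\rangle_m}{\mu_{m-1}(D)},\qquad S_i=\prod_{m=1}^i\langle1\rangle_m,\qquad Z_i=\prod_{m=1}^i\langle e^{-h}\rangle_m,$$
with $0/0=1$. The processes $A$ and $S$ are martingales with mean one. By (4), $\mu_i(D)\ge\langle1_D\rangle_i/\langle1\rangle_i$. Also $Z_i\mu_i(D)\ge Z_{i-1}e^{-3\varepsilon}\langle1_D\rangle_i$. Induction gives
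$$\mu_i(D)\ge zA_i/S_i,\qquad Z_i\mu_i(D)\ge ze^{-3\varepsilon i}A_i.\tag{10}$$

Stop $A$ and $S$ when either leaves $[1/2,3/2]$. Before that time $\mu_i(D)\ge z/3$, so each increment of either stopped martingale has conditional variance at most $(3/2)^2\cdot3b^2/(Jz)\le7b^2/(Jz)$. Let $G$ be the event that neither has left the interval by time $T$. Chebyshev's inequality gives
$$\mathbb P(G^c)\le\frac{56\,Tb^2}{Jz}\le\frac\alpha4,$$
where we used (7) and $T\le1+3\rho/(\alpha\varepsilon)$.

Finally, let $u=(h-4\varepsilon)_+$. Successive conditioning gives
$$E\big(Z_T\mu_T(u)\big)=\mu_0(e^{-Th}u)\le e^{-4\varepsilon T}/(2T).$$
On $G$, (10) gives $Z_T\ge ze^{-3\varepsilon T}/2$. By Markov's inequality and the choice of $T$,
$$\mathbb P\big(\mu_T(u)>\varepsilon,\ G\big)\le\frac{e^{-\varepsilon T}}{z\varepsilon T}\le\frac\alpha4 .$$
Since $\mu_T(h)\le4\varepsilon+\mu_T(u)$ and the failure probabilities add up to at most $\alpha$, the theorem follows. □

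We now show that no schedule does better. For the lower bound, let
$$d\ge8,\qquad h(\theta)=\|\theta\|^2/2,\qquad U=1.\tag{11}$$
Define
$$p=\frac{d-2}6\ge1,\qquad g=h^{-p},\qquad V(\mu)=\frac{\mu(g^2)}{\mu(g)},\qquad W(\mu)=V(\mu)^{1/p}.$$
For a swarm, $W$ is close to the reciprocal of the smallest error among the particles. The next two lemmas show that neither perturbation nor sampling increases $V$ in expectation. The second also shows that weighting barely helps when there are too few particles.

**Lemma 6.** *Assume (11). Let $K$ be any mixture of the kernels $K_\sigma$, $\sigma\ge0$. If $\mu(g^2)<\infty$, then $\mu K(g^2)<\infty$ and $V(\mu K)\le V(\mu)$.*

*Proof.* See Supplement S3. □

**Lemma 7.** *Let $t_1,\dots,t_J$ be i.i.d. and positive, with $Et_1^2\le Et_1<\infty$. Let $a\ge0$ and $s\in(0,1/2]$ satisfy $a(s^{-1/p}-1)\le1/(8J)$, and put $\omega(t)=\exp\{a(t^{-1/p}-1)\}$. Then*
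$$E\,\frac{\sum_jt_j^2/\omega(t_j)}{\sum_jt_j/\omega(t_j)}\le1+Js .$$

*Proof.* See Supplement S4. □

**Theorem 8.** *Assume (11), and suppose $\pi_0(h\ge a_0)=1$ with $a_0>0$. At iteration $n$ of (3), let the perturbation kernel be any $\mathcal F_{n-1}$-measurable mixture of the kernels $K_\sigma$. Let $Q$ be the probability that some particle generated in the first $N$ iterations has $h\le\varepsilon$. Put*
$$q=J^{1/(2p)},\qquad a_\star=\min\Big\{a_0,\ \frac1{8J\{(JN)^{1/p}-1\}}\Big\}.$$
*Then*
$$Q\le\varepsilon q\Big(\frac1{a_0}+\frac{N(q^2-1)}p\Big),\tag{12}$$
$$Q\le\varepsilon q^{N+1}/a_0,\tag{13}$$
$$Q\le e(N+1)\sqrt J\,(\varepsilon/a_\star)^p.\tag{14}$$

*Proof.* Fix $n$ and condition on $\mathcal F_{n-1}$. Let $\nu$ be the law from which the particles are drawn, $\eta$ their unweighted empirical measure, and $m=\min_jh(\Theta_{n,j})$. Almost surely $m>0$.

Lemma 6 gives $V(\nu)\le V(\pi_{n-1})$. Lemma 7, with $t_j=g(\Theta_{n,j})/V(\nu)$, $a=0$ and $s\downarrow0$, gives $EV(\eta)\le V(\nu)$. By Jensen's inequality,
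$$E\big(W(\eta)\,\big|\,\mathcal F_{n-1}\big)\le W(\pi_{n-1}).\tag{15}$$

Next we bound the effect of weighting. The Cauchy–Schwarz inequality gives $V(\eta)\ge\eta(g^2)^{1/2}\ge m^{-p}/\sqrt J$. Applying (4) to the measure proportional to $g\,d\eta$ gives $V(\eta)\le V(\pi_n)$. Thus
$$\frac1{qm}\le W(\eta)\le W(\pi_n)\le\frac1m.\tag{16}$$
Two more applications of Jensen's inequality give
$$\frac{V(\pi_n)}{V(\eta)}=\frac{\eta(g^2e^{-h})/\eta(g^2)}{\eta(ge^{-h})/\eta(g)}\le\exp\Big(\frac{\eta(gh)}{\eta(g)}-m\Big)$$
and
$$\frac{\eta(gh)}{\eta(g)}\le\Big(\frac{\eta(gh^p)}{\eta(g)}\Big)^{1/p}=\eta(g)^{-1/p}\le q^2m .$$
It follows that
$$W(\pi_n)-W(\eta)\le W(\pi_n)\log\frac{W(\pi_n)}{W(\eta)}\le\frac{q^2-1}p.\tag{17}$$

By (15)–(17), both $W(\pi_n)-n(q^2-1)/p$ and $q^{-n}W(\pi_n)$ are supermartingales. They start from $W(\pi_0)\le1/a_0$. Let $\tau$ be the first iteration that produces a particle with $h\le\varepsilon$. By (16), $W(\pi_\tau)\ge1/(q\varepsilon)$. Optional stopping at $\tau\wedge N$ gives (12) and (13).

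For (14), let $v=\max\{V(\pi_{n-1}),a_\star^{-p}\}$, so that $v\ge V(\nu)$. Apply Lemma 7 with
$$t_j=g(\Theta_{n,j})/v,\qquad a=v^{-1/p}\le a_\star,\qquad s=1/(JN).$$
Since $e^{-h(\Theta_{n,j})}=e^{-a}/\omega(t_j)$, the ratio in that lemma equals $V(\pi_n)/v$. Hence
$$E\big(V(\pi_n)\,\big|\,\mathcal F_{n-1}\big)\le(1+1/N)\big(V(\pi_{n-1})+a_\star^{-p}\big).$$
As $V(\pi_0)\le a_\star^{-p}$, we get $EV(\pi_{\tau\wedge N})\le e(N+1)a_\star^{-p}$. Since $V(\pi_\tau)\ge\varepsilon^{-p}/\sqrt J$, Markov's inequality gives (14). □

To combine the two theorems, fix $\chi\ge1$, $b\ge1$ and $k=\infty$. Consider all problems that satisfy Assumptions 1 and 2 with these constants, started from a point $\theta_0$ with $h(\theta_0)=a_0$. Call $(J,N)$ *sufficient* if, for each such problem, some schedule achieves $\pi_N(h)\le\varepsilon$ with probability at least $1/2$. The schedule may be adaptive.

**Corollary 9.** *There are constants $c,C>0$, depending only on $\chi$ and $b$, such that the following hold whenever $d\ge8$, $\varepsilon\le1$ and $C\le a_0/\varepsilon\le e^{d/\varepsilon}$.*

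*(a) If $C(d/\varepsilon)^2\le J\le e^d$, the least $N$ for which $(J,N)$ is sufficient satisfies*
$$\frac{c\,d^2}{\varepsilon\log J}\le N\le\frac{C\,d^2}{\varepsilon\log J}.$$

*(b) The least value of $JN$ over sufficient pairs satisfies*
$$\min\Big\{e^d,\ \frac{c\,d^3}{\varepsilon^2\log^2(d/\varepsilon)}\Big\}\le JN\le\frac{C\,d^3\log(d/\varepsilon)}{\varepsilon^2}.$$

*Proof.* For the upper bounds, apply Theorem 5 with accuracy $\varepsilon/5$ and $\alpha=1/2$. Since $\Lambda\le16d$ and $\log(a_0/\varepsilon)\le d/\varepsilon$, we have $M+T=O(d^2/(\varepsilon\Lambda))$. Condition (7) holds once $J$ exceeds a constant multiple of $e^{4\Lambda}(d/\varepsilon)\log(d/\varepsilon)$. For (b), take $\Lambda=9$. For (a), take $\Lambda=\max\{9,(\log J)/16\}$, so that $e^{4\Lambda}\le e^{36}J^{1/4}$ and (7) follows from $J\ge C(d/\varepsilon)^2$.

For the lower bounds, note that problem (11) belongs to the class, so sufficiency forces $Q\ge1/2$. We have $p\ge d/8$. If $J\le e^d$, then $q\le e^4$ and $q^2-1\le e^8(\log J)/p$. For $C\ge4e^4$, (12) then gives
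$$N\ge\frac{p^2}{4e^{12}\varepsilon\log J},$$
which proves (a).

If $JN\le e^d$, then (14) gives $a_\star\le\varepsilon(4eJN)^{1/p}\le4e^9\varepsilon$. For $C>4e^9$ this rules out $a_\star=a_0$. Since $(JN)^{1/p}-1\le e^8\log(JN)/p$, we obtain
$$J\ge\frac p{32e^{17}\varepsilon\log(JN)}.$$
Multiplying the last two displays bounds $JN\log^2(JN)$ below by a constant times $d^3/\varepsilon^2$. Either $JN\ge d^3/\varepsilon^2$ or $\log(JN)\le3\log(d/\varepsilon)$, and (b) follows in both cases. □

For more distant starting points, (13) shows that order $d\log(a_0/\varepsilon)/\log J$ iterations are also necessary when $J\le e^d$. So neither of the two terms in the bracket of (6) can be dropped. Isotropic Student perturbations are mixtures of the $K_\sigma$, so Theorem 8 shows that they do not help.

The bound (12) also applies to IF2 with perturbation and resampling after every observation, when the likelihood in (11) is split into $r$ equal factors. Weighting by $e^{-h/r}$ divides the right side of (17) by $r$, so (12) holds with $N$ counting full passes through the data. We have not proved the upper bound for that variant: Theorem 5 concerns the map (1), with one perturbation per pass. We have also not tried to optimize the numerical constants or the powers of $\chi$.

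## Supplement

### S1. Proof of Lemma 3

We drop the subscript $a$ and write $\sigma=\sigma(a)$. Let $\varphi(y)=1/(1+e^{-y})$ and $y(\theta)=\rho(1-h(\theta)/a)$. Then
$$f=\varphi(y),\qquad\log w=\gamma\log\frac{1+e^{y+\Lambda}}{1+e^y}.$$
The derivative of $\log w$ in $y$ lies in $[0,\gamma]$, and $\gamma\rho/a\le1$. So $-h-\log w$ is nonincreasing in $h$, which is the first claim.

Fix $\theta$, and put $r=h(\theta)/a$, $y=\rho(1-r)$ and $t=20\delta=\Lambda\gamma/(4\chi)$. Let $Z$ be standard normal in $\mathbb R^d$, with its first coordinate taken along $-\nabla h(\theta)$. The definition of $\sigma$ gives
$$\Big(\frac{\rho\sigma}a\Big)^2=\frac t{2\kappa a},\qquad\frac{\rho L\sigma^2}{2a}=\frac t{64d}.$$
By Assumption 1 and (2), with $\beta=\rho\sigma\|\nabla h(\theta)\|/a$,
$$y(\theta+\sigma Z)\ge y+\beta Z_1-\frac{t\|Z\|^2}{64d},\qquad tr\le\beta^2\le\chi tr.\tag{18}$$

*Case 1: $y\ge-\Lambda/2$.* Here $r\le3/2$, because $\Lambda\le\rho$. Also $\log w(\theta)\ge\gamma\Lambda/2=2\chi t$. Write $wf=e^{F(y)}$, where
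$$F(y)=y-(1+\gamma)\log(1+e^y)+\gamma\log(1+e^{y+\Lambda}).$$
Then $0\le F'\le2$ and $F''\ge-1/2$. By Jensen's inequality and (18),
$$\log K_\sigma(wf)(\theta)\ge F(y)-\frac{\beta^2}4-\frac t{32}\ge\log f(\theta)+t\Big(2\chi-\frac{3\chi}8-\frac1{32}\Big).$$
The last term is at least $t$, which exceeds $\delta(1+r)$.

*Case 2: $y<-\Lambda/2$.* Here $r=1+|y|/\rho>1$. Put $c=1+t/(32d)$, so that $c\le2$. We use $w\ge1$ and $\varphi(u-v)\ge e^{-v}\varphi(u)$ for $v\ge0$. By (18),
$$K_\sigma(wf)(\theta)\ge E\big[e^{-t\|Z\|^2/(64d)}\varphi(y+\beta Z_1)\big]=c^{-d/2}\,E\varphi\big(y+\beta Z_1/\sqrt c\big).$$
The derivative $\varphi'$ is even and decreasing on $[0,\infty)$. Since $y<0$, the sum $\varphi(y+u)+\varphi(y-u)$ is therefore increasing in $u\ge0$. With $s^2=tr/2\le\beta^2/c$, we obtain
$$K_\sigma(wf)(\theta)\ge e^{-t/64}\,E\varphi(y+sZ_1).$$

Let $\varphi_0=\varphi(y)\le e^{-|y|}$, so that $\varphi(y+u)=\varphi_0e^u/(1-\varphi_0+\varphi_0e^u)$. Shifting the Gaussian variable and applying Jensen's inequality gives
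$$\frac{E\varphi(y+sZ_1)}{\varphi_0}=E\frac{e^{s^2/2}}{1-\varphi_0+\varphi_0e^{sZ_1+s^2}}\ge\frac{e^{s^2/2}}{1+\varphi_0(e^{3s^2/2}-1)}\ge\exp\Big(\frac{s^2}2-\frac{3s^2}2\varphi_0e^{3s^2/2}\Big).$$
Now $t\le\Lambda/4\le\min(|y|/2,\rho/4)$, so $tr\le3|y|/4$ and $3s^2/2\le9|y|/16$. Hence
$$\varphi_0e^{3s^2/2}\le e^{-7|y|/16}\le e^{-63/32}<1/6,$$
and the previous display is at least $e^{s^2/4}=e^{tr/8}$. Since $r>1$, we conclude that
$$\log\frac{K_\sigma(wf)(\theta)}{f(\theta)}\ge\frac{tr}8-\frac t{64}\ge\frac{7t(1+r)}{128}\ge\delta(1+r).\qquad\square$$

### S2. Proof of Lemma 4

Let $A$ and $S$ be the sample means of the $\xi_j$ and the $\xi'_j$, with expectations $\bar A$ and $\bar S$. Put $Y=A/(S\vee\frac12)$, so that $Y\le A/S$.

Since $A\le S$ and $\bar S\ge3/4$,
$$A\big(\tfrac12-S\big)_+\le\tfrac1{16}1_{\{S<1/2\}}\le(S-\bar S)^2 .$$
The variances of $A$ and $S$ are at most $R^2/(4J)$. Therefore
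$$E\big[A(S\vee\tfrac12)\big]\le\bar A\bar S+\operatorname{Cov}(A,S)+\operatorname{Var}S\le\bar A\bar S+\frac{R^2}{2J}.$$
Using $1/u\ge2/\bar S-u/\bar S^2$ with $u=S\vee\frac12$, we get $EY\ge\bar A/\bar S-R^2/J$.

On the convex set $\{0\le A\le S\}$, both partial derivatives of $Y$ are bounded by 2 in absolute value. Changing one pair thus changes $Y$ by at most $4R/J$. The bounded differences inequality (McDiarmid, 1989) states that a function $Y$ of $J$ independent variables, each of which can change it by at most $c$, satisfies $Ee^{-\lambda(Y-EY)}\le e^{\lambda^2Jc^2/8}$. Hence
$$Ee^{-\lambda A/S}\le Ee^{-\lambda Y}\le\exp\Big(-\lambda\frac{\bar A}{\bar S}+\frac{\lambda R^2}J+\frac{2\lambda^2R^2}J\Big),$$
and the claim follows because $\lambda\ge1$. □

### S3. Proof of Lemma 6

Let $\sigma>0$, $\theta\ne0$ and $z=h(\theta)/\sigma^2$. For $0<s<d/2-1$,
$$h^{-s}=\frac1{\Gamma(s)}\int_0^\infty v^{s-1}e^{-vh}\,dv,\qquad K_\sigma(e^{-vh})=(1+v\sigma^2)^{-d/2}\exp\Big(-\frac{vh}{1+v\sigma^2}\Big).$$
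The substitution $u=vh/(1+v\sigma^2)$ gives
$$K_\sigma(h^{-s})=h^{-s}\,E\big(1-\Gamma_s/z\big)_+^{d/2-1-s},$$
where $\Gamma_s$ is a gamma variable with shape $s$ and unit scale.

Recall that $d/2-1=3p$, and put $Y=(1-\Gamma_p/z)_+$. Taking $s=p$ shows that $K_\sigma g/g=EY^{2p}$. This ratio lies in $(0,1]$ and is nondecreasing in $h$.

Now take $s=2p$. The variable $\Gamma_{2p}$ is a sum of two independent copies of $\Gamma_p$, and $(1-u-u')_+\le(1-u)_+(1-u')_+$ for $u,u'\ge0$. Thus
$$\frac{K_\sigma(g^2)}{g^2}=E\big(1-\Gamma_{2p}/z\big)_+^p\le(EY^p)^2\le EY^{2p}=\frac{K_\sigma g}g .$$

These properties are trivial for $\sigma=0$ and are preserved by mixing. So $\psi=Kg/g$ is a nondecreasing function of $h$ with values in $(0,1]$, and $K(g^2)\le\psi g^2$. In particular $\mu K(g^2)<\infty$. Since $g$ is decreasing in $h$, the reversed form of (4), applied to the measure proportional to $g\,d\mu$, gives
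$$V(\mu K)\le\frac{\mu(g^2\psi)}{\mu(g\psi)}\le\frac{\mu(g^2)}{\mu(g)}.\qquad\square$$

### S4. Proof of Lemma 7

The function $\omega$ is convex and nonincreasing, with $\omega(1)=1$. Hence $c(t)=(1-\omega(t))/(t-1)$, extended by $c(1)=a/p$, is nonnegative and nonincreasing. For $t\ge s$,
$$c(t)\le c(s)\le2\big(e^{1/(8J)}-1\big)\le\frac1{2J}.$$
In particular $a/p\le1$, and so $1/\omega(t)\le t^{a/p}\le1+t$ for all $t>0$. The hypothesis on the moments implies $Et_1^2\le Et_1\le1$. Therefore $S=\sum_{j\ge2}t_j/\omega(t_j)$ satisfies $ES\le2J$.

Define $I(t)=E[1/(t+S\omega(t))]$. By symmetry, the expectation in the lemma equals
$$1+J\,E\big[(t_1-1)\,t_1I(t_1)\big].$$
Since $E[(t_1-1)t_1]\le0$, it suffices to show that
$$(t-1)\,t\,\big(I(t)-I(1)\big)\le s\qquad\text{for all }t>0.\tag{19}$$

For $t<s$, the left side is at most $tI(1)\le s$. For $t\ge s$, we have
$$(t-1)\big(I(t)-I(1)\big)=-(t-1)^2\,E\frac{1-c(t)S}{(1+S)(t+S\omega(t))}.$$
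The numerator and the reciprocal of the denominator are both nonincreasing in $S$, and $1-c(t)ES\ge0$. By (4), the expectation is nonnegative. The left side of (19) is then at most zero, which completes the proof. □
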